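# Adaptive elastic net quantile regression in proportional dimension: exact asymptotics for arbitrary errors under a weak law for quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting behavior of two-stage adaptive $L_1$ quantile regression with a fixed ridge term. Both stages use the same i.i.d. sample, $p=O(n)$, and the penalties are of the order of the noise. Nothing is assumed about the conditional law of the response. The covariates need a well conditioned second moment matrix, linear forms with bounded moments of some order above two, and a weak law of large numbers for quadratic forms. Every Lipschitz function of the estimator is then approximated, to any prescribed accuracy, by its mean in a Gaussian sequence model whose parameters solve explicit equations. For quantile levels other than $1/2$, the weak law is necessary for such a theorem to hold for all responses and strongly convex penalties. For certain random symmetric coefficients, median regression with conditionally symmetric, arbitrarily heteroscedastic errors has the same limit as with Gaussian covariates and independent errors.

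*Keywords:* Adaptive penalty; Quantile regression; Heterogeneous errors; Exact asymptotics; Universality

## 1. Introduction

Consider independent, identically distributed observations from the model

$$y_i=x_i^T\beta^*+\epsilon_i,\qquad x_i=(1,z_i^T)^T\in\mathbb R^p,\qquad i=1,\dots,n,\tag{1}$$

where the law of $\epsilon_i$ may depend on $z_i$ in any way. Such heterogeneity is a main reason for using quantile regression. Zheng et al. (2013) took the $L_1$ penalized estimator $\tilde\beta$ of Belloni and Chernozhukov (2011) and refitted it with the weights $|\tilde\beta_j|^{-1}\wedge\sqrt n$. Their oracle theory concerns fewer than $n^{1/3}$ nonzero coefficients, all bounded away from zero, so that selection errors vanish. Their simulations show frequent selection errors, and they credit part of the gain to the cap $\sqrt n$, which lets a discarded variable return. We ask what such an estimator does when signal, noise and penalty are comparable, for general covariates and heterogeneous errors.

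Exact answers for $p$ proportional to $n$ were first obtained for Gaussian covariates and independent errors (El Karoui et al., 2013; Donoho and Montanari, 2016; Thrampoulidis et al., 2018). Extensions cover designs built from independent entries (El Karoui, 2018; Han and Shen, 2023), and responses depending on finitely many asymptotically normal projections (Montanari and Saeed, 2022). Zhou et al. (2026) study unpenalized Huber regression under heteroscedasticity.

Closest to our work, Yaakoubi et al. (2026) describe predictions as a non-Gaussian term plus independent Gaussian noise. They use a heuristic extension of the convex Gaussian min–max theorem, with smooth objectives and concentrated data. Zhang et al. (2026) obtain a surrogate for general convex regularizers by interpolation, under Poincaré type concentration of the data. For several fits, Celentano and Montanari (2021) give the joint law of two regressions on one Gaussian design, and Kaushik et al. (2024) analyze reweighting with a fresh Gaussian sample at each step.

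We give one theorem that needs no Gaussian or independent coordinates, no Poincaré inequality, no model for the response and no sample splitting. It does need $p=O(n)$ and a ridge term, which may be any fixed positive constant. The contributions are as follows.

- First, we characterize the joint behavior of any fixed number $d$ of successive fits with a convex Lipschitz loss. The penalties are strongly convex and depend on earlier fits in a Lipschitz way. The standardized covariates need only a weak law for quadratic forms, and linear forms with bounded moments of some order above $d$.
- Second, the weak law cannot be weakened. For $\tau\ne1/2$ it is already necessary for one-stage quantile regression with general responses and quadratic penalties.
- Third, for a class of random symmetric coefficients of order $n^{-1/2}$, we give two conditions under which neither the heterogeneity nor the shape of the covariate law affects the limit.

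Section 2 defines the estimators. Section 3 states the conditions and the main theorems, and Section 4 applies them to the adaptive estimator. Section 5 concludes. All proofs are in the appendices.

## 2. The adaptive estimator

All laws and penalties may depend on $n$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and tensors. Columns of $p\times d$ matrices carry one subscript, as in $\Theta=(\theta_1,\dots,\theta_d)$. The check function is $\rho_\tau(t)=t\{\tau-1(t\le0)\}$.

Fix $\alpha>0$ and bounded $\lambda_1,\lambda_2\ge0$. With the intercept indexed by $j=0$, define

$$\tilde\beta=\arg\min_\beta\ \sum_{i=1}^n\rho_\tau(y_i-x_i^T\beta)+\lambda_1\sqrt n\sum_{j\ge1}|\beta_j|+\frac{n\alpha}2\|\beta\|^2,\tag{2}$$

$$\hat\beta=\arg\min_\beta\ \sum_{i=1}^n\rho_\tau(y_i-x_i^T\beta)+\lambda_2\sum_{j\ge1}\omega_j|\beta_j|+\frac{n\alpha}2\|\beta\|^2,\qquad \omega_j=|\tilde\beta_j|^{-1}\wedge\sqrt n.\tag{3}$$

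These are the weights of Zheng et al. (2013), with a ridge term as in the adaptive elastic net (Zou and Zhang, 2009).

We study the more general scheme

$$\hat\theta_l=\arg\min_\theta\ \frac1n\sum_{i=1}^n\ell(y_i,x_i^T\theta)+R_l(\theta_0+\theta;\ \theta_0+\hat\theta_1,\dots,\theta_0+\hat\theta_{l-1}),\qquad l=1,\dots,d,\tag{4}$$

and put $\hat\Theta=(\hat\theta_1,\dots,\hat\theta_d)$. On first reading one may take $\theta_0=0$. The offset accommodates random coefficients: if $\theta_0=\beta^*$ and $\epsilon_i$ takes the place of $y_i$, then $\hat\theta_l$ is an estimation error.

## 3. Asymptotic properties

### 3.1. Regularity conditions

The constants $d$, $\alpha>0$, $K\ge1$ and $q>d$ are fixed.

**A1** (Sampling and moments). The $(x_i,y_i)$ are independent copies of $(x,y)$. Moreover $p\le Kn$, $Exx^T=I$, and $E|x^Tv|^q\le K$ for all unit vectors $v$.

**A2** (Quadratic forms). For every sequence of deterministic matrices $0\preceq B\preceq I$, we have $(x^TBx-\operatorname{tr}B)/n\to0$ in probability.

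**A3** (Loss and penalties). The loss $\ell(y,t)$ is measurable, and is convex and 1-Lipschitz in $t$. Each $R_l(\cdot;\vartheta)$ is finite and $\alpha$-strongly convex. The difference $R_l(\cdot;\vartheta)-R_l(\cdot;\vartheta')$ is $K\|\vartheta-\vartheta'\|$-Lipschitz.

**A4** (Offset). The vector $\theta_0$ is a $K/\sqrt n$-Lipschitz function of a standard Gaussian vector independent of the sample.

No condition involves the law of $y$ given $x$. For $d=1$ the moment bound holds automatically with $q=2$. If $\Sigma=Exx^T$ has eigenvalues bounded away from $0$ and $\infty$, we replace $x$ by $\Sigma^{-1/2}x$ and $\beta$ by $\Sigma^{1/2}\beta$, which changes only the constants in A3.

Condition A2 is the weak law that governs the Marchenko–Pastur theorem (Yaskov, 2016). It holds whenever $\operatorname{Var}(x^TBx)=o(n^2)$. For independent coordinates with bounded fourth moments, this variance is only $O(n)$.

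The estimators (2) and (3) satisfy A3 because of the cap. The weight $\omega_j$ is an $n$-Lipschitz function of $\tilde\beta_j$, so $\lambda_2\|\omega-\omega'\|/n\le\lambda_2\|\tilde\beta-\tilde\beta'\|$.

### 3.2. The limit law

The limit has the following deterministic parameters:

- matrices $\mu,\zeta\in\mathbb R^{p\times d}$;
- $d\times d$ covariance matrices $Q$ and $A$;
- lower triangular $d\times d$ matrices $\Gamma$ and $N$, with $\Gamma_{ll}>0$ and $N_{ll}\ge0$.

*Observation model.* For $w\in\mathbb R^d$, let $\Psi(y,w;\Gamma)\in[-1,1]^d$ be the unique solution $\psi$ of

$$\psi_l\in-\partial\ell\big(y,\ w_l+(\Gamma\psi)_l\big),\qquad l=1,\dots,d.\tag{5}$$

For $\ell(y,t)=\rho_\tau(y-t)$, the value $\psi_l$ is $(y-w_l-\sum_{k<l}\Gamma_{lk}\psi_k)/\Gamma_{ll}$ clipped to $[\tau-1,\tau]$. Let $g\sim\mathcal N(0,Q)$ be independent of $(x,y)$, and set $\psi=\Psi(y,\mu^Tx+g;\Gamma)$.

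*Sequence model.* Let $Z\in\mathbb R^{p\times d}$ have independent $\mathcal N(0,A/n)$ rows, independent of $\theta_0$. Define $\Theta^\sharp$ column by column, with $\theta_l^\sharp$ the minimizer of

$$R_l(\theta_0+\theta;\theta_0+\theta_1^\sharp,\dots,\theta_0+\theta^\sharp_{l-1})+\frac{N_{ll}}2\|\theta-\mu_l\|^2-\Big\langle\zeta_l+Z_l-\sum_{k<l}N_{lk}(\theta_k^\sharp-\mu_k),\ \theta\Big\rangle.\tag{6}$$

For $\delta\in[0,1]$, the two models are linked by the equations

$$\begin{aligned}\mu&=E\Theta^\sharp,& Q&=E(\Theta^\sharp-\mu)^T(\Theta^\sharp-\mu)+\delta^2I,&(\Gamma-\delta I)A&=E\,\Theta^{\sharp T}Z,\\ \zeta&=Ex\psi^T,& A&=E\psi\psi^T+\delta^2I,& NQ&=-E\psi g^T.\end{aligned}\tag{7}$$

A sequence of solutions is *regular* if the eigenvalues of $Q$ and $A$ and the diagonal entries of $\Gamma$ stay bounded away from zero. The parameter $\delta$ takes care of degenerate cases, such as two identical stages.

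**Theorem 3.1.** *Assume A1–A4. Fix $\delta\in[0,1]$ and take any regular sequence of solutions of (7). There is a constant $C_0$, depending only on $\alpha$, $K$ and $d$, for which the following hold.*

1. *Estimation: with the supremum over all 1-Lipschitz functions $\Phi$,*
$$\limsup_{n\to\infty}\ \sup_\Phi\ E\big|\Phi(\theta_0,\hat\Theta)-E\Phi(\theta_0,\Theta^\sharp)\big|\le C_0\sqrt\delta.\tag{8}$$
2. *Prediction: if $|\phi(x,y,w)|\le1$ and $\phi$ is 1-Lipschitz in $w$, then for a new observation $(x,y)$,*
$$\limsup_{n\to\infty}E\big|E_{x,y}\phi(x,y,\hat\Theta^Tx)-E\phi(x,y,\mu^Tx+g)\big|\le C_0\sqrt\delta.$$

**Remark 3.1.** The theorem does not replace $x$ by a Gaussian vector. The law of $(y,\mu^Tx)$ and the vectors $\zeta_l$ retain the heterogeneity and the non-normality of the data. Only the fluctuations are Gaussian.

**Remark 3.2.** For $d=1$, $\delta=0$, $\theta_0=0$ and $R_1=\alpha\|\cdot\|^2/2$, the first line of (7) reads $\alpha\mu=\zeta$, $Q=(p/n)A/(\alpha+N)^2$ and $\Gamma=(p/n)/(\alpha+N)$. This is the familiar form of the ridge equations (El Karoui, 2018; Yaakoubi et al., 2026).

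**Remark 3.3.** The proof turns (6) into (4) by adding observations at Poisson times. Interpolations of this kind come from spin glass theory (Franz and Leone, 2003), as does the use of a differential inequality along the path (Talagrand, 2011). We follow the law of the minimizer and not the minimum value, which allows several stages. The main step, Lemma A4, shows under A2 that one observation has a second order effect, even on nonsmooth functions.

### 3.3. The choice of $\delta$ and the necessity of A2

**Theorem 3.2.** *Assume A1, A3 and A4.*

1. *For every $\delta\in(0,1]$ and every $n$, the system (7) has a solution. For fixed $\delta>0$, every sequence of solutions is regular.*
2. *Consider the one-stage estimator (2), with $\Sigma=I$, $\theta_0=0$ and $p\ge n/K$. If $y$ has a conditional density bounded by $K$, then (7) has a regular sequence of solutions with $\delta=0$.*

Thus the limit is always determined to any accuracy. By a diagonal argument, the error in (8) tends to zero along solutions with some $\delta_n\to0$.

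**Theorem 3.3.** *Let $d=1$, $\theta_0=0$ and $\ell(y,t)=\rho_\tau(y-t)$ with $\tau\neq1/2$, and assume A1. Suppose that (8) holds for every fixed $\delta\in(0,1]$, all conditional laws of $y$ given $x$, and all penalties $R_1(\theta)=\theta^TP^{-1}\theta/2$ with $I\preceq P\preceq2I$. Then A2 holds.*

## 4. Analysis of the adaptive estimator

Take $\Sigma=I$ and $\theta_0=0$. For (2) and (3), the sequence model separates over coordinates. Put

$$m_{lj}=\sqrt n\Big(\zeta_l+\sum_{k\le l}N_{lk}\mu_k\Big)_j,\qquad \operatorname{soft}(t;\lambda)=\operatorname{sgn}(t)(|t|-\lambda)_+.$$

For $j\ge1$, the counterpart of $\sqrt n(\tilde\beta_j,\hat\beta_j)$ is

$$U_{1j}=\frac{\operatorname{soft}(m_{1j}+G_1;\lambda_1)}{\alpha+N_{11}},\qquad U_{2j}=\frac{\operatorname{soft}\big(m_{2j}+G_2-N_{21}U_{1j};\ \lambda_2(|U_{1j}|^{-1}\wedge1)\big)}{\alpha+N_{22}},$$

where $(G_1,G_2)\sim\mathcal N(0,A)$. Theorem 3.1 applies to all averages $n^{-1}\sum_j\phi_j(\sqrt n\tilde\beta_j,\sqrt n\hat\beta_j)$ with 1-Lipschitz $\phi_j$. Reuse of the sample appears through the covariance $A_{12}$ and the feedback coefficient $N_{21}$. In the sequence model, a variable with $U_{1j}=0$ returns exactly when $|m_{2j}+G_2|>\lambda_2$.

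The next result gives conditions under which heterogeneity leaves no trace.

**Corollary 4.1.** *In (1), let $Ez=0$, let $\Sigma$ have eigenvalues in $[1/K,K]$, and let $\Sigma^{-1/2}x$ satisfy A1 and A2 with $d=2$. Let $\beta_0^*=0$ and $\beta_j^*=b(h_j)/\sqrt n$ for $j\ge1$. Here $b$ is odd and $K$-Lipschitz, and the $h_j$ are i.i.d. standard normal, independent of the $(z_i,\epsilon_i)$. Assume one of the following:*

*(i) $E(z\mid\epsilon)=0$;*

*(ii) $\tau=1/2$ and $\epsilon$ is symmetric about zero given $z$.*

*Let $\tilde\beta^G,\hat\beta^G$ be the estimators (2) and (3) when $z$ is replaced by a Gaussian vector with the same mean and covariance, independent of $\epsilon$. Then, uniformly over 1-Lipschitz $\Phi$,*

$$E\big|\Phi(\beta^*,\tilde\beta,\hat\beta)-E\Phi(\beta^*,\tilde\beta^G,\hat\beta^G)\big|\to0.$$

Taking $b$ to be a soft threshold gives sparse coefficients. Condition (ii) covers $\epsilon=\sigma(z)\epsilon'$, with $\epsilon'$ symmetric and independent of $z$, for every measurable $\sigma$. The errors in model 2 of Zheng et al. (2013) have this form.

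## 5. Conclusion

With a fixed ridge term and $p=O(n)$, adaptive penalized quantile regression has an exact theory under arbitrary heterogeneity. Given the moment conditions, the weak law for quadratic forms is sufficient, and it is necessary in the sense of Theorem 3.3. We do not treat $\alpha=0$, $p/n\to\infty$, or the diverging penalty level used for the oracle property. The results concern Lipschitz functionals, so they do not give the exact support or the law of one fixed coordinate at scale $n^{-1/2}$.

## Appendix A. Stability and Gaussian approximations

Constants $C_0$ depend only on $\alpha,K,d$. Constants $c,C$ may also depend on other fixed quantities. Every $o(1)$ is uniform over the functions and matrices that satisfy the stated bounds. We often use Bessel's inequality $\|Ex\phi\|^2\le E\phi^2$.

Let $h$ be a standard Gaussian vector, and let $\Pi_m$ be the projection on polynomials of degree at most $m$. We use three standard facts (Nourdin and Peccati, 2012; for the third, see also Bellec and Zhang, 2021).

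- **(G1)** $E\|F-\Pi_mF\|^2\le E\|\nabla F\|^2/(m+1)$, $E\|\nabla^j\Pi_mF\|^2\le m^jE\|F\|^2$, and $\nabla\Pi_m=\Pi_{m-1}\nabla$. The case $m=0$ of the first bound is Poincaré's inequality.
- **(G2)** For a centered scalar $V\in L^2$ there is a vector field $D$ with $E\|D\|^2\le EV^2$ and $E[FV]=E\langle\nabla F,D\rangle$ for all Lipschitz $F$.
- **(G3)** For a Lipschitz vector field $F$, $E(\langle F,h\rangle-\operatorname{div}F)^2\le E\|F\|^2+E\|\nabla F\|^2$.

Since $p\le Kn$, a $C/\sqrt n$-Lipschitz map into $\mathbb R^{p\times d}$ has $\|\nabla F\|=O(1)$.

Put $v(\Theta)=\zeta-(\Theta-\mu)N^T$. For finite convex functions $L=(L_1,\dots,L_d)$, a weight $a\in[0,1]$ and $\xi\in\mathbb R^{p\times d}$, let $\Theta_{L,a}(\xi)$ solve

$$\xi_l+av_l(\Theta)\in\partial L_l(\theta_l)+\partial R_l(\theta_0+\theta_l;\theta_0+\theta_1,\dots,\theta_0+\theta_{l-1}),\qquad l=1,\dots,d.\tag{A.1}$$

These are $d$ successive strongly convex minimizations, so the solution is unique. We have $\Theta^\sharp=\Theta_{0,1}(Z)$, and $\hat\Theta=\Theta_{L,0}(0)$ when each $L_l$ is the empirical loss.

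**Lemma A1.** *Assume A3.*

*(a) $\Theta_{L,a}$ is Lipschitz in $\xi$, with a constant depending only on $\alpha,K,d$ and a bound on $a\|N\|$. Its $l$th column depends only on $\xi_1,\dots,\xi_l$ and is monotone in $\xi_l$. The map $\Theta_{0,1}$ is also Lipschitz in $\theta_0$, with a constant of the same kind.*

*(b) If each $L_l-L_l'$ is the sum of a $b_1$-Lipschitz function and a function bounded by $b_2$, then $\|\Theta_{L,0}(0)-\Theta_{L',0}(0)\|\le C_0(b_1+\sqrt{b_2})$.*

*(c) If $\|\Gamma\|\le C$ and $\min_l\Gamma_{ll}\ge c$, then $\|\Psi(y,w';\Gamma')-\Psi(y,w;\Gamma)\|\le C(\|w'-w\|+\|\Gamma'-\Gamma\|)$. Also $\Psi_l$ depends only on $w_1,\dots,w_l$ and is nonincreasing in $w_l$.*

**Proof.** Let two $\alpha$-strongly convex functions differ as in (b), and let $\Delta$ be the difference of their minimizers. Adding the two strong convexity inequalities gives

$$\alpha\|\Delta\|^2\le b_1\|\Delta\|+2b_2.\tag{A.2}$$

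Induction on $l$ and A3 give (b) and the Lipschitz bound in (a). Monotonicity is that of an inverse subdifferential. When $L=0$ and $a=1$, the vectors $\theta_0+\theta_l$ solve (A.1) with no offset and with $\xi_l$ replaced by $\xi_l+\sum_kN_{lk}\theta_0$. This proves the last claim of (a).

By monotonicity of $\partial\ell$, the value $\psi_l$ is a nonincreasing $\Gamma_{ll}^{-1}$-Lipschitz function of $w_l+\sum_{k<l}\Gamma_{lk}\psi_k$. Moreover, $\psi'=\Psi(y,w';\Gamma')$ satisfies $\psi'=\Psi(y,w'+(\Gamma'-\Gamma)\psi';\Gamma)$. Part (c) follows. □

When $Q$ and $A$ are invertible, Gaussian integration by parts turns the last column of (7) into

$$N=-E\nabla_w\Psi,\qquad(\Gamma-\delta I)_{lk}=n^{-1}E\operatorname{tr}(\partial\theta_l^\sharp/\partial Z_k).\tag{A.3}$$

If $Q\succeq cI$, then $\|N\|=\|E\psi g^TQ^{-1}\|\le C$. Hence $\Theta^\sharp$ is a $C/\sqrt n$-Lipschitz function of a standard Gaussian vector. By (G1) and (A.3), the matrices $Q$ and $\Gamma$ are bounded along regular solutions.

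Put $u=x/\sqrt n$ and $\mathcal E=\{\|u\|^2\le K+1\}$. The next three lemmas assume A1 and A2.

**Lemma A2.** *(a) $E|x^TBx-\operatorname{tr}B|\le o(1)\sqrt n\|B\|$ for all deterministic $B$. In particular $P(\mathcal E^c)+E\|u\|^21_{\mathcal E^c}=o(1)$.*

*(b) For fixed $j\ge2$ and all deterministic tensors $T$ of order $j+1$, $E1_{\mathcal E}|\langle T,x\otimes u^{\otimes j}\rangle|\le o(1)\|T\|$.*

**Proof.** (a) For $0\preceq B\preceq I$, the variable in A2 is centered and bounded below by $-K$. It therefore tends to zero in $L^1$. The convergence is uniform in $B$, since A2 covers every sequence.

For general $B$ we may assume symmetry and $\|B\|\le n^{-1/2}$. Split its spectrum at absolute value $b/n$. The small eigenvalues contribute $b\,o(1)$. The large ones have absolute sum at most $1/b$, so they contribute at most $2/b$. Let $n\to\infty$ and then $b\to\infty$. The statement on $\mathcal E$ follows by taking $B=I/n$.

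(b) Let $\bar u=u1_{\mathcal E}$, with independent copies $\bar u_1,\dots,\bar u_n$. For any function $\sigma$ of $x$ with $|\sigma|\le1$,

$$n\|E\sigma\bar u^{\otimes(j+1)}\|^2\le nE|\bar u^T\bar u_1|^{j+1}\le CnE|\bar u^T\bar u_1|^3.$$

Taking $\sigma$ to be the sign of $\langle T,u^{\otimes(j+1)}\rangle$, it suffices to show that the right side vanishes.

Fix $\eta>0$ and let $\pi=P(|\bar u^T\bar u_1|>\eta\mid\bar u)$. Then $nE|\bar u^T\bar u_1|^3\le K\eta+CE[n\pi]$. Chebyshev's inequality gives $n\pi\le(K+1)/\eta^2$.

With independent random signs $\varsigma_k$, let $B=n^{-1}\sum_k\varsigma_k\bar u_k\bar u_k^T$. Both $E\|B\|^2$ and $E(\operatorname{tr}B)^2$ are $O(1/n)$. By (a),

$$E\max_k(u^T\bar u_k)^2\le E\Big|\sum_k\varsigma_k(u^T\bar u_k)^2\Big|=E|x^TBx|=o(1).$$

Thus $E[1-(1-\pi)^n]\to0$. As $n\pi$ is bounded, $E[n\pi]\to0$. Let $\eta\to0$. □

Let $X=(x,y,e)$, where $e\sim\mathcal N(0,I_d)$ is independent of $(x,y)$. The symbol $E_X$ denotes integration over $X$ alone.

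**Lemma A3.** *Let $W=W(h)\in\mathbb R^{p\times d}$ be centered and $C/\sqrt n$-Lipschitz. Let $h$, $X$ and $g_0\sim\mathcal N(0,EW^TW)$ be independent. Suppose that $\phi(X,w)$ and its first four derivatives in $w$ are bounded by $C$. Then, with errors $o(1)$ in $L^2$,*

$$E_X\phi(X,W^Tx)\approx E\phi(X,g_0),\qquad E_X[x\phi(X,W^Tx)]\approx E[x\phi(X,g_0)]+W\,E\nabla\phi(X,g_0).$$

**Proof.** Let $V(h)\in\mathbb R^p$ be centered, with $E\|V\|^2\le C$. We first show, using only two bounded derivatives of $\phi$, that

$$E[\phi(X,W^Tx)\,x^TV]=\sum_lE[\partial_l\phi(X,W^Tx)]\,E\langle w_l,V\rangle+o(1).\tag{A.4}$$

Apply (G2) to each coordinate of $V$, and let $D$ have the resulting vector fields as rows. The left side equals $\sum_lE[\partial_l\phi\cdot x^TB_lx]$, where $B_l=(\nabla w_l)D^T$. Here

$$E\|B_l\|^2\le C/n,\qquad E(\operatorname{tr}B_l)^2\le C,\qquad E\operatorname{tr}B_l=E\langle w_l,V\rangle.$$

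Lemma A2(a) replaces $x^TB_lx$ by $\operatorname{tr}B_l$. The function $E_X\partial_l\phi(X,W^Tx)$ is $C/\sqrt n$-Lipschitz in $h$, so its variance is $O(1/n)$. This proves (A.4).

Put $\phi_k^t(X,w)=E_{g_0}\partial_k\phi(X,\sqrt t\,w+\sqrt{1-t}\,g_0)$. The derivative in $t$ of $E\phi(X,\sqrt t\,W^Tx+\sqrt{1-t}\,g_0)$ is

$$\frac1{2\sqrt t}\sum_k\Big\{E[\phi_k^t(X,W^Tx)\,x^Tw_k]-\sum_lE[\partial_l\phi_k^t(X,W^Tx)]\,E\langle w_l,w_k\rangle\Big\}=\frac{o(1)}{\sqrt t}.$$

Hence $E\phi(X,W^Tx)=E\phi(X,g_0)+o(1)$, and the same holds for $\nabla\phi$. Poincaré's inequality gives the first claim.

We may multiply $\phi$ by any sign depending on $X$. Therefore the bounded function $E_h\phi(X,W^Tx)-E_{g_0}\phi(X,g_0)$ tends to zero in $L^1$, and so in $L^2$. Let $F=E_X[x\phi(X,W^Tx)]$. Bessel's inequality gives $EF=E[x\phi(X,g_0)]+o(1)$. Finally, (A.4) with $V=F-EF-W\,E\nabla\phi(X,W^Tx)$ states that $E\|V\|^2=o(1)$. □

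**Lemma A4.** *Let $Z$ have independent $\mathcal N(0,S/n)$ rows, with $cI\preceq S\preceq CI$, and be independent of $X$. For $s\in[-1,1]^d$ put $Z^s=Z+xs^T/n$. Let $V:\mathbb R^{p\times d}\to\mathbb R^p$.*

*(a) If $V$ is $C$-Lipschitz, then*
$$E1_{\mathcal E}\big|x^T\{V(Z^s)-V(Z)\}-E\langle V(Z),ZS^{-1}s\rangle\big|=o(1).$$

*(b) Let $V$ be measurable with $\|V\|\le C$. Let $|\chi(X,Z)|\le1$, with $\chi$ being $C\sqrt n$-Lipschitz in $Z$ on $\mathcal E$. Then*
$$E\big[1_{\mathcal E}\,\chi\cdot\{x^TV(Z^s)-x^TV(Z)-\langle V(Z),ZS^{-1}s\rangle\}\big]=o(1).$$

**Proof.** Regard all functions as functions of $h=\sqrt nZS^{-1/2}$, and put $r=S^{-1/2}s$. The shift becomes $h\mapsto h+ur^T$, and $ZS^{-1}s=hr/\sqrt n$. For fixed $x$,

$$E_hF(h+ur^T)=E_h[F(h)\Lambda],\qquad\Lambda=\exp(u^Thr-\|u\|^2\|r\|^2/2).\tag{A.5}$$

On $\mathcal E$, each moment of $\Lambda$ given $x$ is bounded.

In case (a) we may center $V$. In both cases, then, $E\|V\|^2\le C$. Fix $m\ge1$, and write $V_m=\Pi_mV$ and $U=V-V_m$. Let $T_j(h)$ be $\nabla^jV_m$ with the column index of each derivative contracted against $r$. It is a tensor of order $j+1$ on $\mathbb R^p$, and $E\|T_j\|^2$ is bounded for fixed $m$ by (G1). Taylor's formula and Lemma A2 give

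$$x^T\{V_m(h+ur^T)-V_m(h)\}=\sum_{j=1}^m\frac{\langle T_j,x\otimes u^{\otimes j}\rangle}{j!}=\frac{\operatorname{tr}T_1}{\sqrt n}+o(1)\quad\text{in }L^1\text{ on }\mathcal E.\tag{A.6}$$

(a) Here $V$ is $C/\sqrt n$-Lipschitz in $h$, so $E\|U\|^2\le C/m$. By (A.5) and the Cauchy–Schwarz inequality, the terms containing $U$ contribute $O(m^{-1/2})$.

Let $F=Vr^T$. Then $\operatorname{tr}T_1=\Pi_{m-1}\operatorname{div}F$, which has mean $E\langle V,hr\rangle$. The gradient of $\langle F,h\rangle$ has norm at most $\|F\|+C\|h\|/\sqrt n$. Hence (G1) and (G3) give $\operatorname{Var}(\operatorname{div}F)\le C$, and $\operatorname{tr}T_1/\sqrt n$ has variance $O(1/n)$. Let $n\to\infty$ and then $m\to\infty$.

(b) For fixed $X$ in $\mathcal E$, the three functions

$$\chi(h),\qquad \chi(h-ur^T)\Lambda,\qquad \chi(h)hr/\sqrt n$$

have gradients bounded in $L^2$. Their components of degree above $m$ therefore have norm $O(m^{-1/2})$. The function $U$ is orthogonal to lower degrees, and $E(x^TU)^2=E\|U\|^2\le C$. By (A.5), the three terms containing $U$ contribute $O(m^{-1/2})$.

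For $V_m$, use (A.6). Integration by parts gives $E_h[\chi\operatorname{tr}T_1]=E_h[\chi\langle V_m,hr\rangle]+O(1)$, because $\|\nabla\chi\|\le C$. Divide by $\sqrt n$, and let $n\to\infty$ and then $m\to\infty$. □

## Appendix B. The limit law

**Proof of Theorem 3.1.** Put $A_0=A-\delta^2I$. With $\Psi$ evaluated at $(y,\Theta^Tx+\delta e;\Gamma)$, define

$$M(\Theta)=E_X[x\Psi^T],\qquad\bar A(\Theta)=E_X[\Psi\Psi^T].$$

Both maps are bounded and $C$-Lipschitz, by Lemma A1(c) and Bessel's inequality.

*Step 1: the sequence model.* We claim that

$$E\|M(\Theta^\sharp)-v(\Theta^\sharp)\|^2+E\|\bar A(\Theta^\sharp)-A_0\|^2=o(1).\tag{B.1}$$

Mollify $\Psi$ in $w$ at scale $\eta$, which changes it uniformly by $O(\eta)$. Apply Lemma A3 with $W=\Theta^\sharp-\mu$ to the coordinates of the mollified function at $\mu^Tx+\delta e+w$, and to their products. The vector $g=g_0+\delta e$ has law $\mathcal N(0,Q)$. By integration by parts, the mean Jacobian of the mollified function is $E\psi g^TQ^{-1}+O(\eta)=-N+O(\eta)$. Using (7) and letting $\eta\to0$ proves (B.1).

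*Step 2: the interpolation.* Extend the sample to independent copies $X_1,X_2,\dots$ of $X$. Let

$$\ell_\delta(y,t)=\min_b\{\ell(y,t+b)+b^2/(2\delta)\},\qquad \ell_0=\ell.$$

This loss is convex and 1-Lipschitz, and $0\le\ell-\ell_\delta\le\delta/2$. If $s\in-\partial\ell_\delta(y,t)$, then $s\in-\partial\ell(y,t+\delta s)$. Set

$$L_l^k(\theta)=\frac1n\sum_{i\le k}1_{\mathcal E_i}\ell_\delta(y_i,x_i^T\theta+\delta e_{il}).$$

Fix $\kappa\in(0,1/4)$. For $0\le t\le1-2\kappa$, put

$$S_t=(1-t)A_0+\delta^2I-\kappa A\succeq\kappa A.$$

Let $n_t$ be Poisson with mean $nt$. Let $Z^\circ$ and $Z_t$ have independent centered Gaussian rows with covariances $\kappa A/n$ and $S_t/n$. These three objects are independent of each other and of everything else. Define

$$\Theta(\cdot)=\Theta_{L^{n_t},1-t}(\cdot),\qquad\Theta_t=\Theta(Z^\circ+Z_t).$$

Then $(\theta_0,\Theta_0)$ has the law of $(\theta_0,\Theta^\sharp)$.

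Let $\mathcal F$ consist of the measurable functions $\Phi(\Theta,\theta_0,z)$ that are $(1+\|z\|)$-Lipschitz in $\Theta$ and vanish at $\Theta=\mu$. Put

$$m(t)=E\Phi(\Theta_t,\theta_0,Z^\circ),\qquad D(t)=\sup_{\Phi\in\mathcal F}\sup_{t'\le t}|m(t')-m(0)|<\infty.$$

We shall prove that $D(1-2\kappa)=o(1)$.

*Step 3: the derivative.* Let $G(\xi)=\Phi(\Theta(Z^\circ+\xi),\theta_0,Z^\circ)$. This function is $C(1+\|Z^\circ\|)$-Lipschitz, so $\nabla G=\nabla G(Z_t)$ exists almost surely. For a new observation $X$, put

$$f(s)=n\{G(Z_t+xs^T/n)-G(Z_t)\}.$$

Suppose that $X$ lies in $\mathcal E$ and is added to the loss. By (A.1), the solution becomes $\Theta^+=\Theta(Z^\circ+Z_t+x\hat\psi^T/n)$ for some $\hat\psi\in[-1,1]^d$ with

$$\hat\psi_l\in-\partial\ell(y,\ x^T\theta_l^++\delta e_l+\delta\hat\psi_l).\tag{B.2}$$

The function $m$ is continuous, and its right derivative is

$$m'_+(t)=E[1_{\mathcal E}f(\hat\psi)]-E\big\langle\nabla G,\ v(\Theta_t)+\tfrac12Z_tS_t^{-1}A_0\big\rangle.\tag{B.3}$$

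To verify this, note that $t$ enters through the Poisson weights, the density of $Z_t$, and the weight $a=1-t$. For fixed $n$, the conditional mean of $\Phi$ given $(n_t,Z_t)$ is continuous in $a$ and grows at most linearly in $(n_t,Z_t)$. The first two partial derivatives are therefore jointly continuous. They give the first and last terms of (B.3), the latter after Gaussian integration by parts.

For the weight, (A.1) shows that the solution with weight $a-\eta$ satisfies $\Theta^\eta=\Theta(Z^\circ+Z_t-\eta v(\Theta^\eta))$. Hence $\|\Theta^\eta-\Theta_t\|\le C\eta\|v(\Theta_t)\|$ for small $\eta$. Dominated convergence gives the middle term.

*Step 4: the effect of one observation.* Throughout this step, condition on $\mathcal G=\sigma(n_t,\theta_0,X_1,X_2,\dots)$, so that $\Theta(\cdot)$ is a fixed map. Let

$$\Gamma_*=\delta I+E[(\Theta_t-\mu)^TZ^\circ\mid\mathcal G](\kappa A)^{-1}.$$

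Integration by parts gives $(\Gamma_*-\delta I)_{lk}=n^{-1}E[\operatorname{tr}(\partial\theta_l/\partial\xi_k)\mid\mathcal G]$, so $\Gamma_*$ is lower triangular. We claim that

$$E[1_{\mathcal E}f(\hat\psi)]=E\big\langle\nabla G,\ M(\Theta_t)+\tfrac12Z_tS_t^{-1}\bar A(\Theta_t)\big\rangle+O(\|\Gamma_*-\Gamma\|)+o(1).\tag{B.4}$$

Choose $q'\in(d,q)$. Almost surely, $\nabla f(s)=\nabla G(Z_t+xs^T/n)^Tx$ for almost every $s$. By (A.5), Hölder's inequality and A1, we have $E1_{\mathcal E}\|\nabla f(s)\|^{q'}\le C$. Morrey's inequality on the cube $[-1,1]^d$ gives

$$|f(s)-f(s')|\le Y\|s-s'\|^{1-d/q'},\qquad E1_{\mathcal E}Y^{q'}\le C.\tag{B.5}$$

Since $f(0)=0$, both expectations in (B.4) are $O(1)$. We may therefore assume that $\|\Gamma_*-\Gamma\|\le\min_l\Gamma_{ll}/2$, so that Lemma A1(c) applies to $\Gamma_*$.

Apply Lemma A4(a) to the columns of $\Theta(\cdot)$, with the noise $Z^\circ+Z_t$. Integration by parts identifies the centering, and we obtain

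$$E1_{\mathcal E}\sup_{s\in[-1,1]^d}\big\|\{\Theta(Z^\circ+Z_t+xs^T/n)-\Theta_t\}^Tx-(\Gamma_*-\delta I)s\big\|=o(1).$$

The supremum is handled by a finite grid, since the expression is $C$-Lipschitz in $s$ on $\mathcal E$.

Let $\bar\psi=\Psi(y,\Theta_t^Tx+\delta e;\Gamma_*)$. By the last display, (B.2) and Lemma A1(c), we have $E1_{\mathcal E}\|\hat\psi-\bar\psi\|=o(1)$. Both scores are bounded, so (B.5) and Hölder's inequality give

$$E1_{\mathcal E}|f(\hat\psi)-f(\bar\psi)|=o(1).$$

Take a finite Lipschitz partition of unity $\{\chi_b\}$ on the cube, with $\chi_b$ supported within distance $\eta$ of a point $s_b$ of the cube. By (B.5), replacing $f(\bar\psi)$ by $\sum_b\chi_b(\bar\psi)f(s_b)$ costs $O(\eta^{1-d/q'})$. Almost surely,

$$f(s_b)=\int_0^1x^T\nabla G(Z_t+\sigma xs_b^T/n)\,s_b\,d\sigma.$$

On $\mathcal E$, the function $\chi_b(\bar\psi)$ is $C_\eta\sqrt n$-Lipschitz in $Z_t$. Apply Lemma A4(b) given $Z^\circ$, with $V=\nabla G(\cdot)s_b/(1+\|Z^\circ\|)$ and shift $\sigma s_b$. Integration over $\sigma$ gives

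$$E[1_{\mathcal E}\chi_b(\bar\psi)f(s_b)]=E\big[1_{\mathcal E}\chi_b(\bar\psi)\big\langle\nabla G,\ xs_b^T+\tfrac12Z_tS_t^{-1}s_bs_b^T\big\rangle\big]+o(1).$$

Sum over $b$. The variables $\|\nabla G^Tx\|$ and $\|\nabla G\|\|Z_t\|$ have bounded second moments. We may thus replace $s_b$ by $\bar\psi$ at cost $O(\eta)$, remove $1_{\mathcal E}$ at cost $o(1)$, and replace $\Gamma_*$ by $\Gamma$ at cost $O(\|\Gamma_*-\Gamma\|)$. Integrating over $X$ and letting $\eta\to0$ proves (B.4).

*Step 5: a differential inequality.* Define

$$\Phi_0(\Theta,z)=(1+\|z\|)\big\{\|M(\Theta)-v(\Theta)\|+\|\bar A(\Theta)-A_0\|\big\}+\|(\Theta-\mu)^Tz-\kappa(\Gamma-\delta I)A\|.$$

The map $\bar A$ is bounded, and $E(\|Z_t\|-C)_+=o(1)$ for large $C$. Hence (B.3) and (B.4) give

$$|m'_+(t)|\le CE\Phi_0(\Theta_t,Z^\circ)+o(1),$$

uniformly in $t$ and $\Phi\in\mathcal F$. The function $\Phi_0$ is $C(1+\|z\|)$-Lipschitz in $\Theta$, so

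$$E\Phi_0(\Theta_t,Z^\circ)\le E\Phi_0(\Theta_0,Z^\circ)+CD(t).$$

At $t=0$, the first part of $\Phi_0$ has mean $o(1)$ by (B.1). Since $E[Z^\circ\mid Z^\circ+Z_0]=\kappa(Z^\circ+Z_0)$, the matrix in the second part is centered by (7). Its entries have variance $O(1/n)$ by Poincaré's inequality. We conclude that

$$D(t)\le o(1)+C\int_0^tD(t')\,dt'.$$

Gronwall's inequality gives $D(1-2\kappa)=o(1)$.

*Step 6: the endpoint.* Let $t=1-2\kappa$, and let $C_1$ denote constants that do not depend on $\kappa$. By (A.1),

$$\Theta_t=\Theta_{L^{n_t},0}\big(Z^\circ+Z_t+2\kappa v(\Theta_t)\big).$$

Step 5 gives $E\|v(\Theta_t)\|\le C_1+o(1)$. Lemma A1(a) then gives

$$E\|\Theta_t-\Theta_{L^{n_t},0}(0)\|\le C_0\delta+C_1\sqrt\kappa+o(1).$$

The loss $L^{n_t}$ differs from the empirical loss in two ways. The smoothing and the terms $\delta e_{il}$ change the empirical loss uniformly by at most $\delta/2+\delta n^{-1}\sum_{i\le n}\|e_i\|$.

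The remaining difference involves only the index set $\mathcal I$ consisting of the indices between $n$ and $n_t$ and those $i\le n$ for which $\mathcal E_i$ fails. It is Lipschitz with constant $\sup_{\|w\|\le1}n^{-1}\sum_{i\in\mathcal I}|x_i^Tw|$. For i.i.d. vectors $b_i$, symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$E\sup_{\|w\|\le1}\sum_{i\le k}|b_i^Tw|\le k\sup_{\|w\|\le1}E|b_1^Tw|+4(kE\|b_1\|^2)^{1/2}.$$

Use this with $b_i=x_i$ and $k=|n-n_t|$, and again with $b_i=x_i1_{\mathcal E_i^c}$ and $k=n$. By Lemma A2(a), the expected Lipschitz constant is at most $C_0\sqrt\kappa+o(1)$. Lemma A1(b) now yields

$$E\|\Theta_t-\hat\Theta\|\le C_0\sqrt\delta+C_1\sqrt\kappa+o(1).$$

For 1-Lipschitz $\Phi$, apply Step 5 to $|\Phi(\theta_0,\Theta)-E\Phi(\theta_0,\Theta^\sharp)|$, after subtracting its value at $\Theta=\mu$. Before the subtraction, this function has mean $O(n^{-1/2})$ at time $0$, by Poincaré's inequality. Letting $n\to\infty$ and then $\kappa\to0$ proves part 1.

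For part 2, apply part 1 to $\Phi(\Theta)=E_{x,y}\phi(x,y,\Theta^Tx)$. Lemma A3, after mollification, gives $E\Phi(\Theta^\sharp)=E\phi(x,y,\mu^Tx+g_0)+o(1)$. Replacing $g_0$ by $g_0+\delta e$ costs at most $\delta\sqrt d$. □

## Appendix C. Existence, necessity and universality

**Proof of Theorem 3.2.** Given $(\mu,Q,\Gamma)$, compute $(\zeta,A,N)$ from the second line of (7) and $\Theta^\sharp$ from (6). Obtain a new triple from the first line, centering at $E\Theta^\sharp$ in the formula for $Q$. By (A.3) and Lemma A1, $N$ and the new $\Gamma-\delta I$ are lower triangular with nonnegative diagonals. The map is continuous when $Q$, $A$ and the diagonal of $\Gamma$ are bounded below, by (A.2), Lemma A1(c) and dominated convergence. Its fixed points solve (7).

1. Let $\delta>0$. If $Q\succeq\delta^2I$, then $\|N\|\le C_0/\delta$, whatever the other inputs are. The new $Q$ and $\Gamma$ are therefore bounded by a constant that does not depend on the inputs. They also satisfy $Q\succeq\delta^2I$ and $\Gamma_{ll}\ge\delta$.

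To control $\mu$, let $o_l$ minimize $R_l(\cdot;0)$. Compare (6) with $R_l(\theta_0+\theta;0)+N_{ll}\|\theta_0+\theta-o_l\|^2/2$, using (A.2) with modulus $\alpha+N_{ll}$. This gives

$$(\alpha+N_{ll})\|\theta_l^\sharp-o_l\|\le N_{ll}\|\mu_l-o_l\|+C\Big\{1+\|\theta_0\|+\|Z_l\|+\sum_{k<l}(\|\theta_k^\sharp\|+\|\mu_k\|)\Big\}.$$

Choose radii $r_1,r_2,\dots$ in turn, so that $\alpha r_l$ bounds the mean of the last term. Then $\|\mu_l-o_l\|\le r_l$ for all $l$ implies $E\|\theta_l^\sharp-o_l\|\le r_l$ for all $l$. The map thus preserves a compact convex set, and Brouwer's theorem gives a fixed point. Regularity follows from $Q,A\succeq\delta^2I$ and $\Gamma_{ll}\ge\delta$.

2. Let $\delta=0$, $Q>0$ and $0<\Gamma\le K/\alpha$. The density bound gives $N\le K$. It also gives $P(|\psi|\le t)\le2K\Gamma t$ for $t<\tau\wedge(1-\tau)$. Hence $a_0\le A\le1$ for a constant $a_0>0$.

By the soft threshold formula of Section 4, the new $\Gamma$ is

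$$\frac1{n(\alpha+N)}\sum_jP\big((\theta_1^\sharp)_j\ne0\big).$$

Each probability is at least $P(|\mathcal N(0,a_0)|>\lambda_1)$. Since $p\ge n/K$, the new $\Gamma$ lies in $[\gamma_0,K/\alpha]$ for a constant $\gamma_0>0$.

The new $Q$ is at most $K/\alpha^2$ by Poincaré's inequality. It is at least $\gamma_0^2a_0/K$, by the Cauchy–Schwarz inequality applied to the equation for $\Gamma$. Apply Brouwer's theorem on these two intervals, treating $\mu$ as before. □

**Proof of Theorem 3.3.** Let $0\preceq B\preceq I$, $P=(I+B)^{1/2}$ and $\Delta=(x^TP^2x-\operatorname{tr}P^2)/n$. Let $\psi_0(x)$ be the element of $\{\tau,\tau-1\}$ with smaller absolute value when $\Delta>0$, and the other element otherwise. Put

$$y=b_n\operatorname{sgn}\psi_0(x),\qquad\bar\theta=\frac1nP\sum_ix_i\psi_0(x_i),\qquad\bar\mu=E\bar\theta.$$

We have $\hat\theta_1=\bar\theta$ when $\max_i|x_i^T\bar\theta|<b_n$. Both vectors have norm at most $2n^{-1}\sum_i\|x_i\|$. We can therefore choose $b_n\ge n$ so large that $E\|\hat\theta_1-\bar\theta\|\le1/n$. Let $\sigma^2=E\psi_0^2\operatorname{tr}P^2/n\le2K$. Since $E\Delta=0$,

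$$E\|\bar\theta-\bar\mu\|^2\le\sigma^2+E\psi_0^2\Delta=\sigma^2-|2\tau-1|E\Delta_+.$$

Fix $\delta>0$ and a sequence of solutions of (7). Then $\mu=P\zeta$ and $\theta_1^\sharp-\mu=(P^{-1}+NI)^{-1}Z$, and $\mu$, $Q$, $\Gamma$ are bounded. Since $b_n\to\infty$, we have $\psi=\psi_0(x)$ with probability tending to one. Hence $N\to0$, $\|\mu-\bar\mu\|\to0$ and $A\ge E\psi_0^2-o(1)$. Gaussian concentration gives $E\|\theta_1^\sharp-\bar\mu\|\ge\sigma-o(1)$.

Now (8), with $\Phi(\theta)=\|\theta-\bar\mu\|$, implies

$$\frac{|2\tau-1|E\Delta_+}{2\sqrt{2K}}\le\sigma-\big(\sigma^2-|2\tau-1|E\Delta_+\big)^{1/2}\le C_0\sqrt\delta+o(1).$$

As $\delta$ is arbitrary, $E|\Delta|=2E\Delta_+\to0$. Subtracting the case $B=0$ gives A2. □

**Proof of Corollary 4.1.** Use (4) with covariates $\Sigma^{-1/2}x$, response $\epsilon$ and offset $\theta_0=\Sigma^{1/2}\beta^*$. Fix $\delta>0$ and consider the map in the proof of Theorem 3.2. Here $o_l=0$.

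Under (i), let $J=\operatorname{diag}(1,-1,\dots,-1)$. It commutes with $\Sigma$, and it preserves the penalties and the laws of $\theta_0$ and $Z$. If $J\mu=\mu$, only the intercept row of $\mu$ is nonzero, so $\psi$ is a function of $(\epsilon,g)$. By (i), $\zeta$ has intercept row $E\psi^T$ and all other rows zero. Therefore $J\Theta^\sharp$ has the law of $\Theta^\sharp$, and the map preserves the set $\{J\mu=\mu\}$.

Under (ii), $\Psi(-\epsilon,-w;\Gamma)=-\Psi(\epsilon,w;\Gamma)$. Thus $\mu=0$ gives $\zeta=0$, and then $-\Theta^\sharp$ has the law of $\Theta^\sharp$. The map preserves the set $\{\mu=0\}$.

In either case the restricted map has a fixed point, and it involves the law of $(z,\epsilon)$ only through $\Sigma$ and the marginal law of $\epsilon$. The Gaussian comparison model satisfies A1, A2 and the same condition, (i) or (ii). The two models therefore share a solution of (7). Apply Theorem 3.1 to both and let $\delta\to0$. □
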